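# Insensitivity to Initialization Forces the Min-Max Solution in Stochastic Multi-objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic multi-objective optimization (SMOO), the Pareto point reached by a method often depends on where the method starts. Minimizing the worst objective has been proposed as a remedy, but it was not known which other remedies exist. In this paper, we determine the possible limits of all stable methods that are insensitive to initialization, allowing arbitrary memory and randomness. On convex problems, they are exactly the equilibria of quasimonotone maps from objective values to weights, and a method that uses only gradients must minimize a fixed weighted sum. On quasi-convex problems, they are exactly the minimizers of $\max_i\varphi_i(f^i)$ for fixed increasing functions $\varphi_i$. If the objectives are treated symmetrically, the only possible limit is the min-max point, so balance is a consequence of insensitivity. The implication is quantitative: on quasi-convex problems, the worst-case sensitivity and imbalance of a symmetric stable method agree up to an absolute constant. Finally, we prove that the single-sample RobGrad algorithm reaches this point from every initialization, under a schedule that depends only on the horizon.

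## 1 Introduction

Many learning problems require minimizing several conflicting expected losses with one set of parameters. Such a problem has a whole front of Pareto optimal solutions, and the training method decides which one is returned.

Two kinds of methods are common. *Scalarization* methods minimize one fixed function of the losses (Xin et al., 2022; Kurin et al., 2022). *Gradient manipulation* methods combine the current gradients into an update direction (Désidéri, 2012; Yu et al., 2020; Liu et al., 2021). The RobGrad paper (Anonymous, 2026) observed that methods of the second kind are sensitive to the initial decision, and attributed this to their lack of a global objective. It asked for a method that needs no prior parameters, is insensitive to initialization, and converges stably to a balanced point. Its proposal is based on minimizing the worst loss.

The evidence given there for insensitivity is empirical, and the worst loss appears as one design choice among many. A better rule might achieve insensitivity by using gradient norms, curvature, noise statistics or the training history. This raises the following question:

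*Which Pareto points can a method select if it converges stably and is insensitive to its initialization?*

We answer this question for convex and quasi-convex objectives. Our contributions are as follows:

- For convex objectives, we show that an insensitive method selects its limit through a quasimonotone map from loss values to weights (Theorem 1). If it uses only gradients, the map is constant. On slightly non-convex problems, such a method must ignore all objectives but one (Theorem 2).
- For quasi-convex objectives, we show that insensitive methods minimize generalized Tchebycheff scalarizations. **A symmetric insensitive method must return the min-max point** (Theorem 3).
- We prove a robust version. If the average loss, or any similar score, is nearly independent of the initialization, then the method is nearly balanced. The dependence on the degree of non-convexity is sharp (Theorem 4).
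- We prove a non-asymptotic last-iterate bound showing that RobGrad, with a new schedule, is stable and insensitive on the whole quasi-convex class (Theorem 5).

## 2 Related Works

Analyses of gradient manipulation mostly give sufficient conditions for reaching some Pareto stationary point (Désidéri, 2012; Quinton & Rey, 2024; Hu et al., 2026). CAGrad targets the average loss (Liu et al., 2021), while other methods target the worst loss or a smoothed version of it (Lin et al., 2024; Park et al., 2025). On the negative side, Roy et al. (2023) showed that first-order information cannot characterize the optimum of a given preference function over a Pareto set, and Letcher (2021) ruled out global convergence in general games. These works do not determine which selections can be independent of the initialization.

Our conclusions have their closest relatives in axiomatic bargaining. Egalitarian, monotone-path and weighted-sum solutions were characterized by Kalai (1977), Thomson & Myerson (1980) and Myerson (1981). Conley & Wilkie (1991) treated non-convex sets. Peters & Wakker (1991) related independence of irrelevant alternatives to revealed preference, where cycles can occur in three or more dimensions (Gale, 1960). These results assume that the choice depends only on the set of attainable values, and Roemer (1988) derived that property from a consistency axiom. An algorithm sees far more than this set. Our key step, Lemma 4, derives the revealed-preference axiom from insensitivity alone, with no invariance or continuity assumption.

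We use the generalized convexity of Avriel (1972) and the quasimonotonicity of Karamardian & Schaible (1990). The ordering argument for Theorem 3 resembles the analysis of non-bossy auctions by Mishra & Quadir (2014). The proof of Theorem 5 uses the time-window technique of Lin et al. (2020).

## 3 Preliminaries

We first define the problems and methods, and then illustrate the difficulty with an example.

### 3.1 Problems and Methods

Let $n,p\ge2$ and $[p]=\{1,\dots,p\}$. Superscripts denote components, and vector inequalities are componentwise. We write $\mathbf 1$ for the all-ones vector, $e_j$ for a coordinate vector and $\Lambda$ for the simplex in $\mathbb R^p$. The SMOO problem is
$$\min_{x\in\mathbb R^n} f(x)=\mathbb E_\xi[f(x,\xi)]\in\mathbb R^p ,$$
with Jacobian $\nabla f(x)\in\mathbb R^{p\times n}$. A point $x$ is *Pareto stationary* if $\nabla f(x)^T\lambda=0$ for some $\lambda\in\Lambda$. The worst loss is $F=\max_i f^i$.

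**Definition 1** (Problem classes). *For $0\le\kappa<\infty$, the class $\mathcal C_\kappa$ consists of all $f$ whose components are $C^2$ and coercive, have bounded Hessians, and satisfy everywhere*
$$\nabla^2f^i+\kappa\nabla f^i(\nabla f^i)^T\succ0 .$$
*For $\mathcal C_\infty$, the last condition is replaced by positive definiteness of $\nabla^2f^i(x)$ on $\nabla f^i(x)^\perp$.*

The classes increase with $\kappa$. Objectives are convex in $\mathcal C_0$ and quasi-convex in $\mathcal C_\infty$. In between, $\exp(\kappa f^i)$ is convex.

An *instance* $P$ consists of $f$ and samples $f(x,\xi)=f(x)+\zeta(x,\xi)$. The noise $\zeta$ is $C^1$ in $x$. Both $\zeta$ and $\nabla\zeta$ have mean zero and are bounded on bounded sets, uniformly in $\xi$. A query at $x$ returns $f(x,\xi)$ and $\nabla f(x,\xi)$ for a fresh $\xi$.

A *method* is any sequence of randomized algorithms $A_K$, where $K$ plays the role of a horizon. Each $A_K$ receives an initialization, makes finitely many queries and outputs a point. The initialization contains the initial decision and any initial weights or buffers.

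**Definition 2** (Rest point). *A Pareto stationary point $x$ is a rest point on $P$ if, for every neighborhood $U$ of $x$, some initialization satisfies*
$$\limsup_{K\to\infty}\Pr(\text{all queries and the output of }A_K\text{ lie in }U)>0 .$$
*The set of rest points is $R(P)$.*

**Definition 3** (Stability and sensitivity). *A method is stable on $\mathcal C_\kappa$ if $R(P)\neq\emptyset$ for every instance in that class. Its sensitivity and imbalance are*
$$\mathrm{Sens}_\kappa=\sup_{P}\sup_{x,x'\in R(P)}\|f(x)-f(x')\|_\infty,\qquad \mathrm{Imb}_\kappa=\sup_P\sup_{x\in R(P)}\big(F(x)-\min F\big),$$
*where $P$ ranges over the class. The method is insensitive on $\mathcal C_\kappa$ if it is stable and $\mathrm{Sens}_\kappa=0$.*

These requirements are weak. Stability only asks that the method has some chance of staying near some solution. If the loss vector of the output converges in probability to a limit that does not depend on the initialization, then the sensitivity is zero.

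A method is *symmetric* if relabeling the objectives leaves $R(P)$ unchanged, so that it has no prior preference among them. It is *gradient-only* if adding a constant vector to $f$ leaves $R(P)$ unchanged. This holds for every method that ignores loss values, including MGDA, PCGrad and CAGrad.

### 3.2 A Pedagogical Example

Let $\|a\|=2$ and consider the two robust losses
$$f^1(x)=\tfrac14\log(1+\|x-a\|^2),\qquad f^2(x)=\tfrac14\log(1+\|x+a\|^2).$$
This problem lies in $\mathcal C_4$, and each loss has a single critical point. MGDA rests everywhere on the segment $[-a,a]$. The sum $f^1+f^2$ has the two minimizers $\pm\frac{\sqrt3}{2}a$. The smoothed maximum $\log(\exp f^1+\exp f^2)$ also has at least two, because $(1+s^2)^{1/4}$ is strictly concave near $s=2$.

A global objective is therefore not enough for insensitivity. The worst loss does succeed here, since its only local minimizer is the origin. We next show that it is the only symmetric choice that always succeeds.

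## 4 Initialization-Insensitive Methods

In this section, we characterize the limits of insensitive methods and then analyze RobGrad. The proofs are in Appendices A–C.

### 4.1 Characterization

A *weight map* is a set-valued map $W:\mathbb R^p\rightrightarrows\Lambda$ with closed graph and nonempty convex values. It is *quasimonotone* if, for all $\lambda\in W(u)$ and $\lambda'\in W(u')$,
$$\lambda^T(u'-u)>0\ \Longrightarrow\ \lambda'^T(u'-u)\ge0 .$$

**Theorem 1** (Convex). *If a method is insensitive on $\mathcal C_0$, there is a quasimonotone weight map $W$ such that, on every instance in $\mathcal C_0$, its rest point is the unique solution of*
$$0\in\nabla f(x)^TW(f(x)).\tag{1}$$
*Conversely, every quasimonotone weight map arises from an insensitive method.*

Thus the limiting weights are governed by the loss values. Gradient norms, curvature, noise and history may affect the path, but they cannot enter the selection rule.

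**Theorem 2** (Gradient-only). *Suppose a gradient-only method is stable on $\mathcal C_\kappa$ with $\mathrm{Sens}_\kappa<\infty$.*

*(a) If $\kappa=0$, there is a fixed $w\in\Lambda$ such that the rest point is always $\arg\min w^Tf$.*

*(b) If $0<\kappa<\infty$, there is a fixed index $i$ such that the rest point is always $\arg\min f^i$.*

Hence every stable gradient manipulation method either has the same limit as a fixed weighted sum on all convex problems, or has unbounded sensitivity. The next theorem is our main result.

**Theorem 3** (Quasi-convex). *If a method is insensitive on $\mathcal C_\infty$, there are strictly increasing, left-continuous functions $\varphi_1,\dots,\varphi_p:\mathbb R\to\mathbb R$ such that, on every instance in $\mathcal C_\infty$, its rest point is the unique minimizer of*
$$\max_{i\in[p]}\varphi_i(f^i(x)).\tag{2}$$
*Conversely, every such family arises from an insensitive method. If the method is also symmetric, its rest point is the unique minimizer of $F=\max_if^i$.*

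In practice, one only expects a reported score to be approximately reproducible. A *score* is a continuous function $m:\mathbb R^p\to\mathbb R$ with $m(t\mathbf 1)=t$ for all $t$. Examples are the average loss, the worst loss and the loss of one task. Define $\mathrm{Sens}^m_\kappa$ as in Definition 3, with $|m(f(x))-m(f(x'))|$ in place of the norm.

**Theorem 4** (Sensitivity bounds imbalance). *Let $n\ge p$ and $0<\kappa\le\infty$. For every symmetric method that is stable on $\mathcal C_\kappa$, and every score $m$,*
$$\mathrm{Imb}_\kappa\le14\,\mathrm{Sens}^m_\kappa+\frac{\log p}{\kappa}.$$
*For each finite $\kappa>0$, some symmetric insensitive method attains equality.*

For $m=\max$, the definitions give $\mathrm{Sens}^m_\kappa\le\mathrm{Imb}_\kappa$. On $\mathcal C_\infty$, the sensitivity of the worst loss and the imbalance therefore agree within a factor of $14$.

### 4.2 Convergence Analysis

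At step $k$, RobGrad (Anonymous, 2026) draws one sample, sets $\hat u_k=f(x_k,\xi_k)$ and $\hat J_k=\nabla f(x_k,\xi_k)$, and updates
$$\lambda_k=\arg\min_{\lambda\in\Lambda}\Big\{-\lambda^T\hat u_k+\frac\alpha2\|\hat J_k^T\lambda\|^2+\beta\|\lambda-\lambda_{k-1}\|^2\Big\},\qquad x_{k+1}=x_k-\eta\hat J_k^T\lambda_k .\tag{3}$$
We take $1\ll\beta\ll1/\eta$, so that the weights average the noise but still follow the losses. The two schedules analyzed in the original paper lie on opposite sides of this range.

**Theorem 5** (RobGrad). *Run (3) for $K$ steps with $\eta=(\log K)^2/K$, $\beta=K^{1/3}$ and $0\le\alpha\le K^{-1/3}$. Fix an instance in $\mathcal C_\infty$, let $x^*=\arg\min F$, and let $r>0$. There are $\mu,C,K_0>0$ such that, for all $K\ge K_0$, $\|x_1-x^*\|\le r$ and $\lambda_0\in\Lambda$, with probability at least $1-1/K$,*
$$\|x_k-x^*\|^2\le \exp(-\mu\eta(k-1))\,\|x_1-x^*\|^2+\frac{C\log^2K}{K^{1/3}}\qquad\text{for all }k\le K+1 .$$

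Taking $k=K+1$ gives convergence of the last iterate from every initialization. Taking $x_1=x^*$ gives stability. RobGrad with this schedule is therefore symmetric and insensitive on $\mathcal C_\infty$, and by Theorem 3 every such method has the same limit. We do not claim that this rate is optimal.

## 5 Role of the Assumptions

**Q1: Is $n\ge2$ needed?** Yes. For $n=1$ and $p=3$, the median of the three derivatives vanishes only at the median of the three minimizers. Lemma 7 turns this condition into a symmetric, gradient-only, insensitive method on $\mathcal C_\infty$. It is a median voting rule in the sense of Moulin (1980).

**Q2: Does convexity alone force a global objective?** No. Let $p=3$ and let $M$ be skew-symmetric with $M_{j,j+1}=1$, where indices are taken modulo $3$. Set
$$W(u)=\{\lambda\in\Lambda:(\nu-\lambda)^T(u-M\lambda)\le0\ \text{ for all }\nu\in\Lambda\}.$$
This is the solution map of a monotone variational inequality on $\Lambda$, so it is a weight map. Adding two defining inequalities gives $(\lambda'-\lambda)^T(u'-u)\ge0$, so it is quasimonotone.

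Put $u_j=Me_j$, so that $e_j\in W(u_j)$. The problem $u_j+(u_{j+1}-u_j-\mathbf 1)y^1+\|y\|^2\mathbf 1$ satisfies (1) at $y=0$ and attains $u_{j+1}$ at $y=e_1$. The method thus selects $u_1$ over $u_2$, $u_2$ over $u_3$, and $u_3$ over $u_1$. No scalarization has these selections as its unique minimizers.

**Q3: Can quasi-convexity be weakened to one critical point per objective?** Not for symmetric methods. For $n=p=2$, consider
$$f^{1,2}(s,t)=\varepsilon s^2+(t\mp(2+\cos s))^2 .$$
Each objective has one critical point. For small $\varepsilon>0$, the worst loss has local minimizers near $(\pi,0)$ and $(3\pi,0)$ with different values, and both Hessians are positive definite there. By Lemma 2, near each of these points the problem coincides with one in $\mathcal C_0$. By Theorem 3 and Lemma 3, a symmetric method that is insensitive on $\mathcal C_\infty$ rests at both.

## 6 Conclusion

We characterized the limits of stable, initialization-insensitive SMOO methods. Without loss values, only fixed weighted sums are possible. With loss values and quasi-convex objectives, symmetry leaves only the min-max point, and RobGrad reaches it.

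The results are worst-case statements over classes with no bound on the condition number. They do not cover methods without rest points, such as those that first solve every single-task problem to compute the ideal point.

# Supplementary Material

- **Appendix A** develops the structure of rest points.
- **Appendix B** proves Theorems 1–4.
- **Appendix C** proves Theorem 5.

## A The Structure of Rest Points

**Lemma 1.** *Let $f\in\mathcal C_\infty$.*

*(i) If $y\ne x$ and $\nabla f^i(x)^T(y-x)\ge0$, then $f^i(y)>f^i(x)$.*

*(ii) On any compact set, $\exp(\kappa f^i)$ has a positive definite Hessian for all large $\kappa$.*

*Proof.* (i) Every critical point of $q(t)=f^i(x+t(y-x))$ is a strict local minimum. Since $q'(0)\ge0$, we have $q(t)>q(0)$ for small $t>0$. If $q(1)\le q(0)$, then $q$ has a maximum inside $(0,1)$, which is impossible.

(ii) Otherwise there are points $x_l$ in the set and unit vectors $b_l$ with $b_l^T\nabla^2f^i(x_l)b_l+l\,(b_l^T\nabla f^i(x_l))^2\le0$ for every integer $l\ge1$. A limit point satisfies $b\perp\nabla f^i(x)$ and $b^T\nabla^2f^i(x)b\le0$, contradicting Definition 1. $\square$

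**Lemma 2** (Gluing). *In any dimension, let $h_0,h_1$ be scalar $C^2$ functions with positive definite Hessians, defined near $x_0,x_1$ respectively. Suppose*
$$\nabla h_0(x_0)^T(x_1-x_0)<h_1(x_1)-h_0(x_0)<\nabla h_1(x_1)^T(x_1-x_0).$$
*Then there is a globally defined, strongly convex $C^2$ function $H$ with bounded Hessian that equals $h_j$ near $x_j$ for $j=0,1$. It can be chosen positive if both values $h_j(x_j)$ are positive. The same conclusion holds for a single function $h_0$.*

*Proof.* Let $\theta_\sigma$ be smooth and convex with $\theta_\sigma(t)=|t|$ for $|t|\ge\sigma$. Define the regularized maximum $M_\sigma(s,t)=\frac12(s+t+\theta_\sigma(s-t))$. It is convex, is at least $\max(s,t)$, and equals $\max(s,t)$ when $|s-t|\ge\sigma$. Its partial derivatives are nonnegative and sum to one. Applied to two functions with positive definite Hessians, it therefore gives a third.

Let $\ell$ be the tangent function of $h_0$ at $x_0$, and choose $c$ with $h_0(y)-\ell(y)\le c\|y-x_0\|^2$ near $x_0$. For small $r>0$, choose a $C^2$ function $\rho$ on $[0,\infty)$ with $\rho(t)=2ct^2$ on $[0,r]$, $\rho''>0$ and $\rho'\le5cr$. Then
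$$q(y)=\ell(y)+\rho(\|y-x_0\|)-cr^2/2$$
has a positive definite Hessian. We have $h_0-q=cr^2/2$ at $x_0$, and $q-h_0\ge cr^2/2$ on the sphere $\|y-x_0\|=r$.

Define $H_0=M_{cr^2/4}(h_0,q)$ inside this sphere and $H_0=q$ outside. Then $H_0$ is $C^2$, has a positive definite Hessian, equals $h_0$ near $x_0$ and grows at most linearly. Moreover, $H_0(x_1)\to\ell(x_1)$ as $r\to0$. Construct $H_1$ in the same way. For small $r$, the hypothesis gives $H_0(x_1)<H_1(x_1)$ and $H_1(x_0)<H_0(x_0)$.

Choose a strongly convex quadratic $Q$ with $Q(x_j)<h_j(x_j)$, and take it positive if these values are positive. For small $\sigma$, the function $H=M_\sigma(M_\sigma(H_0,H_1),Q)$ equals $h_j$ near $x_j$. It is at least $Q$ and equals $Q$ outside a compact set, which gives the remaining properties. For a single function, use $M_\sigma(H_0,Q)$. $\square$

For Lemmas 3–6, fix $\kappa<\infty$ and a method that is stable on $\mathcal C_\kappa$. Fix also a continuous pseudometric $D$ on $\mathbb R^p$. Let $\delta$ be the supremum of $D(f(x),f(x'))$ over instances $P$ in $\mathcal C_\kappa$ and $x,x'\in R(P)$.

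Put $\psi(t)=t$ if $\kappa=0$ and $\psi(t)=\exp(\kappa t)$ otherwise. We apply $\psi$ componentwise, and write $\Omega=\psi(\mathbb R^p)$ and $\tilde D(v,v')=D(\psi^{-1}(v),\psi^{-1}(v'))$.

For $f\in\mathcal C_\kappa$, the map $h=\psi\circ f$ has components with positive definite Hessians, and has the same Pareto stationary points as $f$. Call an $\Omega$-valued map *regular* if its components are $C^2$ and strongly convex with bounded Hessians. If $h$ is regular, then $\psi^{-1}\circ h\in\mathcal C_\kappa$. For $\kappa>0$, the Hessian bound follows from $\inf h^i>0$ and $\|\nabla h^i\|^2\le2Lh^i$, where $L$ bounds $\nabla^2h^i$. We identify a regular $h$ with this noiseless instance.

A *rest jet* is a triple $(x,h(x),\nabla h(x))$ with $x\in R(P)$ for some instance $P$ in $\mathcal C_\kappa$. Two triples $(x,v,J)$ and $(x',v',J')$ are *compatible* if
$$J(x'-x)<v'-v<J'(x'-x).$$

**Lemma 3** (Locality). *(i) If two instances have the same oracle distribution near $x$, then $x$ is a rest point of both or of neither.*

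*(ii) Compatible rest jets satisfy $\tilde D(v,v')\le\delta$.*

*(iii) If $x$ is a rest point of an instance in $\mathcal C_\infty$, then $(x,h(x),\nabla h(x))$ is a rest jet for all large $\kappa$.*

*Proof.* (i) For small $U$, the event in Definition 2 has the same probability on both instances.

(ii) Compatibility implies $x\ne x'$. Glue the two maps componentwise by Lemma 2. Multiply the two noise functions by smooth cutoffs that have disjoint supports and equal one near $x$ and $x'$ respectively, and add them. By (i), both points are rest points of the resulting instance.

(iii) By Lemma 1(ii) and Lemma 2, $h$ agrees near $x$ with a regular map. Keep the noise and apply (i). $\square$

Let $Z$ be the closure in $\Omega\times\mathbb R^{p\times n}$ of the pairs $(v,J)$ that occur in rest jets. Every $(v,J)\in Z$ has $J^T\lambda=0$ for some $\lambda\in\Lambda$. For $v,v'\in\Omega$, define the revealed preference
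$$v\rhd v'\quad\Longleftrightarrow\quad v'>v+Jb\ \text{ for some }(v,J)\in Z,\ b\in\mathbb R^n .$$
By stationarity, $v\rhd v$ never holds. This relation discards the locations and orientations of the jets, so two jets that witness $v\rhd v'\rhd v$ need not be compatible. The next lemma connects them by a short chain of rest jets.

**Lemma 4.** *If $v\rhd v'$ and $v'\rhd v$, then $\tilde D(v,v')\le7\delta$.*

*Proof.* There are $(v,J),(v',J')\in Z$ and $b,b'$ with $Jb<v'-v<J'b'$. These inequalities are strict and $\tilde D$ is continuous. We may therefore assume that $b,b'\ne0$ and that $(x,v,J)$ and $(x',v',J')$ are rest jets. Lemma 2 in dimension one gives a regular $g:\mathbb R\to\Omega$ with
$$g(0)=v,\quad \dot g(0)=Jb,\quad g(1)=v',\quad \dot g(1)=J'b'.$$
By strict convexity,
$$\dot g(s)(t-s)<g(t)-g(s)<\dot g(t)(t-s)\qquad(s\ne t).\tag{4}$$

A *frame* is a pair of affine maps $\iota:\mathbb R\to\mathbb R^n$ and $\pi:\mathbb R^n\to\mathbb R$ with $\pi\circ\iota=\mathrm{id}$. It defines the regular map
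$$h(y)=g(\pi(y))+\|y-\iota(\pi(y))\|^2\,\mathbf 1 .$$
Off the line $\iota(\mathbb R)$, every component has a negative derivative in the direction $\iota(\pi(y))-y$. All Pareto stationary points therefore lie on that line. By stability, we can assign to each frame a parameter $s$ such that
$$\big(\iota(s),\ g(s),\ \dot g(s)\nabla\pi^T\big)$$
is a rest jet. Call $g(s)$ the value of the frame.

Suppose two frames $(\iota,\pi)$ and $(\bar\iota,\bar\pi)$, with parameters $s$ and $t$, satisfy $\iota=\bar\iota$ or $\pi=\bar\pi$. Then both $\pi$ and $\bar\pi$ increase by $t-s$ from $\iota(s)$ to $\bar\iota(t)$. If $s\ne t$, their rest jets are compatible by (4). If $s=t$, their values coincide. In both cases the values are within $\tilde D$-distance $\delta$.

Likewise, if $\iota(\tau)=x+\tau b$, then either $s=0$ or the rest jet of the frame is compatible with $(x,v,J)$. Its value is thus within $\delta$ of $v$. If $\iota(\tau)=x'+(\tau-1)b'$, its value is within $\delta$ of $v'$.

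Describe $\iota$ by the pair $(\iota(0),\iota(1))$, and put $z=x'-b'$. Since $n\ge2$, there is a point $y$ outside the line through $x,x+b$, the line through $z,x'$, and the line through $x,z$ if $x\ne z$. Consider
$$\iota_0=(x,x+b),\qquad\iota_1=(x,y),\qquad\iota_2=(z,y),\qquad\iota_3=(z,x').$$
For $j=1,2,3$, the distinct points occurring in $\iota_{j-1}$ and $\iota_j$ are affinely independent. Some affine $\pi_j$ therefore equals $0$ at their first entries and $1$ at their second entries. In the list of frames
$$(\iota_0,\pi_1),\ (\iota_1,\pi_1),\ (\iota_1,\pi_2),\ (\iota_2,\pi_2),\ (\iota_2,\pi_3),\ (\iota_3,\pi_3),$$
neighbors share one map. Their values connect $v$ to $v'$ in seven steps of length at most $\delta$. $\square$

In particular, $\rhd$ is asymmetric for an insensitive method.

**Lemma 5.** *For all $v\in\Omega$ and $J\in\mathbb R^{p\times n}$, there is $\lambda\in\Lambda$ with $(v,J-\mathbf 1\lambda^TJ)\in Z$.*

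*Proof.* For large $c$, the map $v+Jy+\frac c2\|y\|^2\mathbf 1$ is regular. A rest point has the form $y=-J^T\lambda_c/c$ with $\lambda_c\in\Lambda$. There the value is $v+O(1/c)$ and the Jacobian is $J-\mathbf 1\lambda_c^TJ$. Let $c\to\infty$ along a subsequence. $\square$

**Lemma 6.** *Suppose $\kappa=0$ and $\rhd$ is asymmetric. Then there is a quasimonotone weight map $W$ with $0\in J^TW(v)$ for all $(v,J)\in Z$. It is constant if the method is gradient-only, and it commutes with permutations if the method is symmetric.*

*Proof.* Define
$$N_v(d)=\sup\{t:\ d\ge Jb+t\mathbf 1\text{ for some }(v,J)\in Z,\ b\in\mathbb R^n\}.$$
Lemma 5 with $b=0$ gives $N_v(d)\ge\min_id^i$, and stationarity gives $N_v(d)\le\max_id^i$. The function $N_v$ is positively homogeneous, and $N_v(d+t\mathbf 1)=N_v(d)+t$. Also, $v\rhd v+d$ if and only if $N_v(d)>0$. Asymmetry therefore reads
$$N_v(d)>0\ \Longrightarrow\ N_{v+d}(-d)\le0.\tag{5}$$

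We claim that $N_v$ is subadditive. Let $d=d_1+d_2$. By shifting $d_1$ along $\mathbf 1$, it suffices to show that $N_v(d)>0$ implies $N_v(d_1)+N_v(d_2)\ge0$.

Let $J$ have columns $d_1,d_2,0,\dots,0$. For $\varepsilon>0$, Lemma 5 gives $\lambda_\varepsilon$ with $(v+\varepsilon d,J-\mathbf 1\lambda_\varepsilon^TJ)\in Z$. Taking $b=-e_1-e_2$ and applying (5) to $\varepsilon d$, we obtain
$$-\lambda_\varepsilon^Td\le N_{v+\varepsilon d}(-d)\le0 .$$
A limit point $\lambda$ as $\varepsilon\to0$ satisfies $\lambda^Td\ge0$ and $(v,J-\mathbf 1\lambda^TJ)\in Z$. Taking $b=e_j$ gives $N_v(d_j)\ge\lambda^Td_j$ for $j=1,2$. Summing proves the claim.

Thus $N_v$ is sublinear and at most $\max_id^i$. It is therefore the support function of a nonempty compact convex set $W_0(v)\subseteq\Lambda$. By (5), $W_0$ is quasimonotone. If $(v,J)\in Z$, then $N_v(Jb)\ge0$ for all $b$, which means $0\in J^TW_0(v)$.

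Obtain $W$ by closing the graph of $W_0$ and then taking the convex hull of each value. Both operations preserve quasimonotonicity, and the graph stays closed by Carathéodory's theorem. The construction inherits any invariance of $Z$ under shifts of $v$ or permutations of the objectives. $\square$

The last lemma supplies the converse statements.

**Lemma 7** (Realization). *Let $Y\subseteq\mathbb R^p\times\mathbb R^{p\times n}$ be closed, with $n\ge1$. Suppose each $f$ in a class $\mathcal C_\kappa$ has exactly one point $x_f$ with $(f(x_f),\nabla f(x_f))\in Y$, and that $x_f$ is Pareto stationary. Then some method has $R(P)=\{x_f\}$ on every instance in the class.*

*Proof.* Let $A_K$ visit the points of $x_1+K^{-1}\mathbb Z^n$ within distance $K$ of $x_1$, in order of distance. At each point it averages $K^{n+2}$ samples. It outputs the first point whose estimated pair is within $K^{-1/2}$ of $Y$, or $x_1$ if there is none.

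Consider the ball of radius $\|x_1-x_f\|+1$ around $x_1$. By Chebyshev's inequality, with probability tending to one, all $O(K^n)$ estimates in this ball have error below $K^{-1/2}/2$. On the ball, the distance from $(f,\nabla f)$ to $Y$ is Lipschitz and vanishes only at $x_f$. For large $K$, the grid point nearest to $x_f$ passes the test, and no point of the ball outside a fixed neighborhood of $x_f$ does. The output therefore converges to $x_f$ in probability from every $x_1$. For $x_1=x_f$, the algorithm stops at its first point with probability tending to one. $\square$

## B Proofs of the Characterization Theorems

### B.1 Proof of Theorem 1

By Lemmas 4 and 6, every rest point satisfies (1) for a fixed quasimonotone weight map $W$. Suppose $x\neq x'$ both solve (1), with weights $\lambda,\lambda'$ and values $u,u'$. Strict convexity gives $\lambda^T(u'-u)>0>\lambda'^T(u'-u)$, contradicting quasimonotonicity.

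Conversely, let $W$ be a quasimonotone weight map. The point $x(\lambda)=\arg\min\lambda^Tf$ is continuous in $\lambda$. By Kakutani's theorem, $\lambda\mapsto W(f(x(\lambda)))$ has a fixed point, so (1) has a solution. It is unique as above. Apply Lemma 7 to $Y=\{(u,J):0\in J^TW(u)\}$. $\square$

We record a consequence for later use. Suppose a method is stable on $\mathcal C_\kappa$ with $0<\kappa<\infty$, and its rest points on $\mathcal C_0$ are given by (1). Then
$$\lambda\in W(u),\quad\sum_i\lambda^i\exp\big(\kappa(u'^i-u^i)\big)>1\quad\Longrightarrow\quad\psi(u)\rhd\psi(u').\tag{6}$$
To see this, put $z=\psi(u'-u)-\mathbf 1$ and $a=(z-(\lambda^Tz)\mathbf 1)/\kappa$. Since $\lambda^Ta=0$, the convex problem $u+ay^1+\|y\|^2\mathbf 1$ rests at $0$. Since $\lambda^Tz>0$, we have $z>\kappa a$. This says $\psi(u'^i)>\psi(u^i)(1+\kappa a^i)$ for all $i$, which is the definition of $\rhd$ with $b=e_1$.

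### B.2 Proof of Theorem 2

(a) For a gradient-only method, the relation $v\rhd v+d$ does not depend on $v$, and it is unchanged when $d$ is multiplied by a positive number. If $v\rhd v+d\rhd v$, then $d\ne0$, and Lemma 4 gives $t\|d\|_\infty\le7\,\mathrm{Sens}_0$ for all $t>0$. This is impossible, so $\rhd$ is asymmetric.

Lemma 6 gives a constant quasimonotone map $W$. Distinct points $\lambda,\lambda'\in\Lambda$ are linearly independent, so some $d$ has $\lambda^Td>0>\lambda'^Td$. Hence $W\equiv\{w\}$ for a single $w$.

(b) Part (a) applies on $\mathcal C_0\subseteq\mathcal C_\kappa$ and gives $w$. Suppose $w$ has two positive entries. Choose $d$ that is non-constant on the support of $w$ and satisfies $w^Td=0$. Jensen's inequality and (6) give $\psi(0)\rhd\psi(td)\rhd\psi(0)$ for all $t>0$, contradicting Lemma 4. Thus $w=e_i$ for some $i$.

Now suppose a rest jet $(x,v,J)$ has a nonzero $i$-th row. Choose $b$ with $(Jb)^i<0$. There is $v'\in\Omega$ with $v'>v+Jb$ and $v'^i<v^i$, whose other entries are arbitrarily large. Then $v\rhd v'$ by definition and $v'\rhd v$ by (6), again contradicting Lemma 4. Every rest point therefore has $\nabla f^i=0$, and it minimizes $f^i$ by Lemma 1(i). $\square$

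### B.3 Proof of Theorem 3

The method is insensitive on every $\mathcal C_\kappa$, so $\rhd$ is asymmetric for every finite $\kappa$. Let $W$ be the map constructed for Theorem 1.

**Step 1: condition (1) holds on $\mathcal C_\infty$.** Let $x$ be a rest point, with $u=f(x)$ and $J=\nabla f(x)$. Take $\kappa$ as in Lemma 3(iii). Let $x'$ be the rest point of the convex problem
$$g(y)=u+J(y-x)+\|y-x\|^2\mathbf 1 .$$
The jets of $\psi\circ g$ at $x$ and at $x'$ are both rest jets. If $x'\ne x$, they are compatible by strict convexity, contradicting asymmetry. Hence $x'=x$, and $0\in J^TW(u)$.

**Step 2: an exclusion rule.** Let $A(u)\ne\emptyset$ be the set of indices on which some $\lambda\in W(u)$ is positive. We claim that
$$i\in A(u),\quad u'^i>u^i,\quad u'^j<u^j\quad\Longrightarrow\quad j\notin A(u').\tag{7}$$
Otherwise, for large $\kappa$, (6) gives both $\psi(u)\rhd\psi(u')$ and $\psi(u')\rhd\psi(u)$.

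**Step 3: a priority order.** Define a relation on $[p]\times\mathbb R$ as follows. Write $(i,s)\succ(i,t)$ if $s>t$. For $i\ne j$, write $(i,s)\succ(j,t)$ if some $u$ satisfies $i\in A(u)$, $u^i<s$ and $u^j>t$.

We show that $(i,s)\succ(j,t)\succ(l,r)$ implies $(i,s)\succ(l,r)$. This is immediate if $i=j$ or $j=l$. Otherwise, let $u$ and $u'$ witness the two relations.

If $l=i$, then $u'^j<t<u^j$ and (7) force $u'^i\le u^i$. Hence $r<s$.

If $i,j,l$ are distinct, choose $z\in\mathbb R^p$ with
$$u^i<z^i<s,\qquad z^j=t,\qquad r<z^l<u'^l,\qquad z^k<u^k\ \text{ for all other }k .$$
Applying (7) to $u$ excludes $j$ and all these $k$ from $A(z)$. Applying it to $u'$ excludes $l$. So $A(z)=\{i\}$, and $z$ witnesses $(i,s)\succ(l,r)$.

**Step 4: the scalarization.** With $\gamma$ the standard Gaussian measure on $\mathbb R$, set
$$\varphi_i(s)=\sum_{j=1}^p\gamma\{t:(i,s)\succ(j,t)\},\qquad\Phi(u)=\max_j\varphi_j(u^j).$$
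Each set in the sum is an interval that grows with $s$ and is the union of the corresponding sets for smaller $s$. The term $j=i$ is strictly increasing. So $\varphi_i$ is strictly increasing and left-continuous.

By transitivity, $(i,s)\succ(j,t)$ implies $\varphi_i(s)\ge\varphi_j(t)$. If $i\in A(u)$ and $s>u^i$, then $(i,s)\succ(j,t)$ for all $j$ and all $t<u^j$. Left-continuity gives $\varphi_i(s)\ge\Phi(u)$. This holds for every $s>u^i$, so the inequality is strict.

Let $x$ be a rest point, with weight $\lambda\in W(f(x))$ from Step 1, and let $y\ne x$. Since $\nabla f(x)^T\lambda=0$, some $i$ with $\lambda^i>0$ has $\nabla f^i(x)^T(y-x)\ge0$. By Lemma 1(i),
$$f^i(y)>f^i(x)\quad\text{for some }i\in A(f(x)).\tag{8}$$
Hence $\Phi(f(y))>\Phi(f(x))$, so $x$ is the unique minimizer of (2).

**Step 5: symmetry.** Suppose the method is symmetric, $i\in A(u)$ and $u^j>u^i$. Swapping entries $i$ and $j$ gives $u'$ with $j\in A(u')$, contradicting (7). So $A(u)\subseteq\arg\max_iu^i$, and (8) gives $F(y)>F(x)$ for all $y\ne x$.

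**Step 6: the converse.** Given the $\varphi_i$, the function $\Phi\circ f$ is lower semicontinuous. The set $\{\Phi\circ f\le\Phi(f(0))\}$ lies in a sublevel set of some $f^i$, so a minimizer exists.

Put $A_\varphi(u)=\{i:\varphi_i(u^i+)\ge\Phi(u)\}$, where $\varphi_i(\cdot+)$ is the right limit. Let $Y$ consist of all $(u,J)$ with $J^T\lambda=0$ for some $\lambda\in\Lambda$ supported on $A_\varphi(u)$. This set is closed, because right limits are upper semicontinuous and $\Phi$ is lower semicontinuous.

If $(f(x),\nabla f(x))\notin Y$, some direction strictly decreases every $f^i$ with $i\in A_\varphi(f(x))$. A small step in that direction decreases $\Phi\circ f$, so $x$ is not a minimizer. If the pair lies in $Y$, the argument for (8) shows that $x$ is the unique minimizer. Lemma 7 now applies. $\square$

### B.4 Proof of Theorem 4

First let $\kappa<\infty$. Take $D(u,u')=|m(u)-m(u')|$, so that $\delta=\mathrm{Sens}^m_\kappa$. Let $x$ be a rest point, let $v=h(x)$, and let $x^*$ minimize $F$. Consider any $t$ with
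$$F(x^*)<t<F(x)-\frac{\log p}{\kappa}.\tag{9}$$
By convexity of $h$,
$$\psi(t)\mathbf 1>h(x^*)\ge v+\nabla h(x)(x^*-x),$$
so $v\rhd\psi(t)\mathbf 1$.

Apply Lemma 5 at $\psi(t)\mathbf 1$ with $J=[I_p\ \ 0]$. The resulting matrix maps $(d,0)$ to $d-(\lambda^Td)\mathbf 1$. Hence $\psi(t)\mathbf 1\rhd v'$ whenever $\lambda^Tv'>\psi(t)$. By symmetry, the same holds for every permutation of $\lambda$. These permutations average to $\mathbf 1/p$, and by (9),
$$\frac1p\mathbf 1^Tv\ge\frac1p\exp(\kappa F(x))>\psi(t).$$
Thus $\psi(t)\mathbf 1\rhd v$. Lemma 4 gives $|m(f(x))-t|\le7\delta$ for every $t$ satisfying (9). That interval has length at most $14\delta$, which is the claimed bound.

For an instance in $\mathcal C_\infty$ and all large finite $\kappa$, the jet at $x$ is a rest jet by Lemma 3(iii). Also, $h$ is convex on $[x,x^*]$ by Lemma 1(ii). The same argument applies with $\delta\le\mathrm{Sens}^m_\infty$, and we let $\kappa\to\infty$.

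For sharpness, apply Lemma 7 to $Y=\{(u,J):J^T\psi(u)=0\}$. This gives a symmetric insensitive method on $\mathcal C_\kappa$ that minimizes $\sum_ih^i$. For small $\varepsilon>0$ and $x'=\frac{p-1}{p}e_1$, Lemma 2 provides a regular $h$ with
$$h(0)=(1,\varepsilon,\dots,\varepsilon)^T,\qquad \nabla h(0)=\Big(-1,\tfrac1{p-1},\dots,\tfrac1{p-1}\Big)^Te_1^T,$$
$$h(x')=\Big(\tfrac1p+2\varepsilon\Big)\mathbf 1,\qquad\nabla h(x')=2\,\mathbf 1e_1^T .$$
The method rests at $0$, and $F(0)-F(x')=-\kappa^{-1}\log(1/p+2\varepsilon)$. This tends to $(\log p)/\kappa$ as $\varepsilon\to0$. $\square$

## C Proof of RobGrad's Convergence

We prove Theorem 5. Let $B$ be the closed ball of radius $r+1$ around $x^*$. Constants $C$ depend only on the instance and $r$. Set
$$\epsilon=K^{-1/3}\log^2K,\qquad T=\lceil K^{2/3}\rceil,\qquad\tau=\eta T .$$
Each of $\tau$, $\alpha$, $1/\beta$, $\beta/T$ and $\sqrt{(\log K)/T}$ is $O(\epsilon)$.

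**Step 1: a drift inequality.** By Lemma 1(ii), there is $\kappa>0$ such that each $\exp(\kappa f^i)$ is strongly convex on $B$. Dividing its strong convexity inequality by $\kappa\exp(\kappa f^i(x))$ gives, for some $\mu>0$ and all $x\in B$,
$$\nabla f^i(x)^T(x-x^*)\ge\mu\|x-x^*\|^2-\frac{\exp\big(\kappa(f^i(x^*)-f^i(x))\big)-1}{\kappa}.$$
Since $f^i(x^*)\le F(x)$, the fraction is at most $C(F(x)-f^i(x))$. Hence, for all $\lambda\in\Lambda$,
$$\lambda^T\nabla f(x)(x-x^*)\ge\mu\|x-x^*\|^2-C\big(F(x)-\lambda^Tf(x)\big).\tag{10}$$

**Step 2: the weights.** Put $q_k=\hat u_k-\alpha\hat J_k\hat J_k^T\lambda_k$. The optimality condition for (3) says that $\lambda_k$ is the projection of $\lambda_{k-1}+q_k/(2\beta)$ onto $\Lambda$. Thus $\|\lambda_k-\lambda_{k-1}\|\le C/\beta$ when $x_k\in B$. Moreover, for every $\nu\in\Lambda$,
$$(\nu-\lambda_k)^Tq_k\le\beta\big(\|\nu-\lambda_{k-1}\|^2-\|\nu-\lambda_k\|^2\big).\tag{11}$$

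**Step 3: one window.** Split the iterations into consecutive windows of length $T$, followed by a possibly shorter one. Multiplied by the indicator of $x_k\in B$, the sequences
$$\zeta(x_k,\xi_k),\qquad\lambda_{k-1}^T\zeta(x_k,\xi_k),\qquad\nabla\zeta(x_k,\xi_k)^T\lambda_{k-1}$$
are bounded martingale differences. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/K$ their averages over every complete window have norm at most $C\epsilon$. We work on this event. By Step 2, replacing $\lambda_{k-1}$ with $\lambda_k$ changes these averages by at most $C/\beta$.

Suppose a complete window starts at $s$ with $\|x_s-x^*\|\le r+\frac12$. For large $K$, its iterates stay within $C\tau$ of $x_s$, and hence in $B$. Let $\bar\lambda$ be the average of $\lambda_k$ over the window. Summing the updates gives
$$x_{s+T}=x_s-\tau\big(\nabla f(x_s)^T\bar\lambda+\omega\big),\qquad\|\omega\|\le C\epsilon .$$
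Average (11) over the window, with $\nu=e_i$ for an index $i$ attaining $F(x_s)$. This gives
$$F(x_s)-\bar\lambda^Tf(x_s)\le 2\beta/T+C\epsilon\le C\epsilon .$$
Writing $E_k=\|x_k-x^*\|^2$ and using (10), we obtain
$$E_{s+T}\le(1-2\mu\tau)E_s+C\tau\epsilon .$$

**Step 4: all windows.** By induction, at the start $s$ of each window,
$$E_s\le \exp(-2\mu\eta(s-1))E_1+\frac{C\epsilon}{2\mu}.$$
For large $K$, this keeps $\|x_s-x^*\|\le r+\frac12$, which closes the induction. Within any window, including the last, both $E_k$ and the exponential term change by at most $C\epsilon$. The bound of Theorem 5 follows for all $k\le K+1$. $\square$
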